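# The Number of Continuous Terms in the Multiplier Rule for Weakly Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a convex vector problem in $n$ variables, the Lagrangian inequality on a finite test set is considered for all weights at once. Each constraint term must depend continuously on the weight, so that its index can change only where its multiplier vanishes. With a positive tolerance, $n$ terms suffice, for any number of constraints and without constraint qualification. With tolerance zero and finitely many constraints, $n+r-1$ terms suffice, where $r$ is the smaller of $n$ and the number of objectives. Linear problems are constructed which need $n+r-O(r^{0.525})$ terms, although their multiplier vector is unique, continuous, and has at most $n$ nonzero entries. If $r=n$ and $n-2$ is an odd prime, the worst case lies between $2n-5$ and $2n-1$.

## 1. Introduction

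Heinecke and Oettli [6] proved two multiplier rules for the weakly efficient points of a convex vector problem. The first one [6, Thm. 3] requires a constraint qualification and uses at most $n$ constraints if there are $n$ variables. The second one [6, Thm. 5] requires no qualification. It gives the Lagrangian inequality on any finite test set up to a tolerance $\varepsilon>0$, and a closing remark admits $\varepsilon=0$ for finitely many constraints. Both rules treat one weight $y^*$ at a time. We ask how many terms $u_i\varphi(t_i,x)$ are needed if each of them is to depend continuously on $y^*$. Such terms allow one to follow individual constraints over the whole weakly efficient set, as the reduction method of semi-infinite programming [8] does locally.

For $\varepsilon>0$ the number $n$ is preserved (theorem 1). For $\varepsilon=0$ and finitely many constraints it is not. With $m$ objectives and $r:=\min\{m,n\}$ we show that $n+r-1$ terms suffice (theorem 2). Our main result is that some linear problems need $n+r-O(r^{0.525})$ terms (theorem 3 and its corollary). Thus, for $m\ge n$, removing the tolerance asymptotically doubles the number of terms. The size of the support plays no part in this: at most $n$ multipliers are positive at every weight.

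Continuity of the multiplier *vector* is classical. Walkup and Wets [13] obtained continuous basic solutions of linear programs, and Kalman [11] obtained continuous barycentric coordinates on polytopes. Neither result concerns the single terms. The closest work known to us is on the renaming problem of distributed computing. There $n$ processes can choose distinct names among $2n-1$ [1], and this is optimal if $n$ is a prime power [4]; see [7] for the topological method, [14] for a recent proof, and [12] for continuous versions of such tasks. From that theory we borrow the device of dividing the names into two halves. Its lower bound, however, uses the complex of all $n$-subsets of an index set, which for $n\ge3$ does not occur in a fan in $\mathbb R^n$. We place an obstruction inside the normal fan of a single polyhedron, using Holzsager's splitting of a suspended lens space [9] and a colouring procedure of Izmestiev, Klee and Novik [10]. The upper bounds use a theorem of Babson and Kozlov [2].

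## 2. Preliminaries

The following assumptions are in force in all sections:

- $Y$ is a real linear topological space, and $Y^*$ carries the weak\*-topology;
- $P\ne Y$ is a convex cone in $Y$, and $e\in\operatorname{int}P$;
- $C\subset\mathbb R^n$ is convex, and $\Phi:C\to Y$ is $P$-convex;
- $T$ is a set, and $\varphi(t,\cdot):C\to\mathbb R$ is convex for all $t\in T$;
- $S:=\{x\in C\mid\varphi(t,x)\le0\ \ \forall t\in T\}$ is nonempty.

We consider the problem

$$\text{w-eff}\,\{\Phi(x),P\mid x\in S\}.\tag{1}$$

Its *weights* are the elements of
$$B:=\{y^*\in Y^*\mid y^*\ge0\text{ on }P,\ \langle y^*,e\rangle=1\}.$$
This set is compact by the Alaoglu–Bourbaki theorem. Put $\mu(y^*):=\inf_{x\in S}\langle y^*,\Phi(x)\rangle$. By [6, Lemma 2], $x^o\in S$ is weakly efficient iff $\langle y^*,\Phi(x^o)\rangle=\mu(y^*)$ for some $y^*\in B$.

Let $V_j(T)$ be the set of all $v\in\mathbb R^T_+$ with at most $j$ nonzero entries, provided with the $\ell^1$-metric. Unit vectors are denoted by $e_t$. A *term* on a topological space is a continuous mapping into $V_1(T)$. Equivalently, it has the form $u\,e_\tau$, where $u\ge0$ is continuous and the index $\tau$ is locally constant on $\{u>0\}$.

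A *test set* is a finite set $\mathfrak X\subset C$. Given $\mathfrak X$ and $\varepsilon\ge0$, we study the condition

$$\mu(y^*)\le\langle y^*,\Phi(x)\rangle+\sum_{t\in T}v_t(y^*)\varphi(t,x)+\varepsilon\qquad\forall x\in\mathfrak X,\ \forall y^*\in B.\tag{2}$$

For a weight belonging to a weakly efficient point this is inequality (19) of [6]. A *rule with $k$ terms* for $(\mathfrak X,\varepsilon)$ is a sum $v=w^1+\dots+w^k$ of $k$ terms on $B$ which satisfies (2). The rule is *exact* if $\varepsilon=0$. Several terms may carry the same index at the same weight.

The first lemma is essentially the basis decomposition theorem of [13].

**Lemma 1.** *Let the finite system $\langle a_l,x\rangle+b_l\le0$ $(l\in L)$ be solvable in $\mathbb R^N$. Then there is a continuous, piecewise linear mapping $c\mapsto u(c)\in V_N(L)$ on the convex cone generated by the $a_l$ such that $u(c)$ solves*
$$\max\Big\{\sum u_lb_l\ \Big|\ u\ge0,\ \sum u_la_l=c\Big\}.$$

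*Proof.* Solvability of the system bounds the objective, so the maximum is attained. Select the lexicographically smallest maximizer. It is a vertex of the feasible polyhedron, so the $a_l$ in its support are linearly independent.

If $u$ is selected and $u'\ge0$ has its support in that of $u$, then $u'$ is selected for its own right-hand side. Indeed, if $u''$ were preferable to $u'$, then $u+\eta(u''-u')$ would be feasible and preferable to $u$ for small $\eta>0$. Hence the selection is linear on each of finitely many closed simplicial cones which cover its domain. q.e.d.

**Lemma 2.** *Let $\mathfrak X$ be a test set, and let $\varepsilon>0$, or let $T$ be finite and $\varepsilon=0$. Then (2) holds with a continuous mapping $v:B\to V_n(T')$, where $T'\subset T$ is finite. If $T$ and $\dim Y$ are finite, $v$ can be chosen as the restriction of a piecewise affine mapping $Y^*\to V_n(T)$.*

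*Proof.* We may assume that $\mathfrak X$ contains a point $\bar x\in S$. Below, $\lambda$ denotes a probability vector on $\mathfrak X$. For $t\in T$ the function
$$\psi_t(\xi):=\min\Big\{\sum\lambda_x\varphi(t,x)\ \Big|\ \sum\lambda_xx=\xi\Big\},\qquad\xi\in\operatorname{conv}\mathfrak X,$$
is the maximum of finitely many affine functions $\alpha_l=\langle a_l,\cdot\rangle+b_l$ $(l\in L_t)$. We have $\psi_t\le\varphi(t,\cdot)$ on $\mathfrak X$, and, by convexity, $\psi_t\ge\varphi(t,\cdot)$ on $\operatorname{conv}\mathfrak X$. Let $L$ be the disjoint union of the $L_t$. Then $\alpha_l(\bar x)\le0$ for all $l\in L$.

As in the proof of [6, Thm. 5] we pass to a linear program in $\lambda$. Put
$$\Lambda:=\Big\{\lambda\ \Big|\ \sum\lambda_x\alpha_l(x)\le0\ \ \forall l\in L\Big\},\qquad\gamma(y^*):=\min_{\lambda\in\Lambda}\sum\lambda_x\langle y^*,\Phi(x)\rangle .$$
The set $\Lambda$ is nonempty and compact, and $\gamma$ is continuous on $Y^*$. For $\lambda\in\Lambda$ the point $\sum\lambda_xx$ lies in $S$. Hence $\gamma\ge\mu$ on $B$.

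Define $z(y^*)\in\mathbb R^{\mathfrak X}$ by $z_x(y^*):=\langle y^*,\Phi(x)\rangle-\gamma(y^*)+\varepsilon$. Let $Z$ be the convex cone generated by the unit vectors and the vectors $(-\alpha_l(x))_{x\in\mathfrak X}$. Its dual cone is $\mathbb R_+\Lambda$, so that $z(y^*)-\varepsilon\mathbf 1\in\operatorname{cl}Z$.

If $T$ is finite, then $Z$ is closed and $z(Y^*)\subset Z$; put $L':=L$. Otherwise $\varepsilon>0$, and the compact set $z(B)$ lies in $\operatorname{int}Z$. It is then covered by finitely many simplices with vertices in $Z$, so a finite set $L'\subset L$ suffices to generate its points. In both cases lemma 1, with zero objective, gives continuous functions $u_l\ge0$ $(l\in L')$ with
$$z_x(y^*)+\sum_{l\in L'}u_l(y^*)\alpha_l(x)\ge0\qquad\forall x\in\mathfrak X.$$

Apply lemma 1 again, now in $\mathbb R^n$ and with $c=\sum u_l(y^*)a_l$. This gives a continuous $u'(y^*)\in V_n(L')$ with $\sum u_l'\alpha_l\ge\sum u_l\alpha_l$ on $\mathbb R^n$. Then $v_t:=\sum_{l\in L'\cap L_t}u_l'$ satisfies (2). If $T$ and $\dim Y$ are finite, all mappings used are piecewise affine on $Y^*$. q.e.d.

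It remains to split $v$ into terms. For a finite set $\sigma$ let $H(\sigma,k)$ be the space of all families $(\pi_t)_{t\in\sigma}$ of probability vectors in $\mathbb R^k$ with pairwise disjoint supports. The vector $\pi_t$ will say how $v_t$ is shared among $k$ terms. The space $H(\emptyset,k)$ is a point.

**Lemma 3.** *Let $k\ge|\sigma|$. Every continuous mapping into $H(\sigma,k)$ from a subcomplex of a simplicial complex of dimension at most $k-|\sigma|$ extends continuously to the whole complex.*

*Proof.* For $\sigma\ne\emptyset$, $H(\sigma,k)$ is the complex $\operatorname{Hom}(K_{|\sigma|},K_k)$. It is nonempty and homotopy equivalent to a wedge of spheres of dimension $k-|\sigma|$ [2, Prop. 4.5]. So it is $(k-|\sigma|-1)$-connected, and we can extend simplex by simplex. q.e.d.

## 3. The approximate case

In this section $T$ and $Y$ are arbitrary, and $\varepsilon>0$.

**Theorem 1.** *For every test set $\mathfrak X$ and every $\varepsilon>0$, problem (1) has a rule with $n$ terms.*

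*Proof.* Take $v:B\to V_n(T')$ from lemma 2 with tolerance $\varepsilon/2$. Write $|z|:=\max_tz_t$, and put
$$D:=\{z\in V_n(T')\mid|z|=1\},\qquad D_t:=\{z\in D\mid z_t=1\}.$$
The set $D$ is triangulated by the simplices $\operatorname{conv}\{\mathbf 1_{\sigma_0},\dots,\mathbf 1_{\sigma_j}\}$, where $\emptyset\ne\sigma_0\subsetneq\dots\subsetneq\sigma_j\subset T'$ and $|\sigma_j|\le n$. Such a simplex lies in $D_t$ for $t\in\sigma_0$, and its relative interior meets no other $D_t$.

We construct continuous mappings $\pi_t$ from $D_t$ to the probability vectors in $\mathbb R^n$ such that $\pi_s$ and $\pi_t$ have disjoint supports at each point of $D_s\cap D_t$ $(s\ne t)$. We use induction on the dimension $j$ of the simplices. On the boundary of the above simplex, $(\pi_t)_{t\in\sigma_0}$ is already defined and has values in $H(\sigma_0,n)$. Since $j\le n-|\sigma_0|$, lemma 3 extends it over the simplex.

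Let $0<\delta<1$. For $0\ne z\in V_n(T')$ define $\hat z\in D$ by $\hat z_t:=\min\{1,z_t/(\delta|z|)\}$, and set
$$W^i(z):=\sum_{t:\ z_t\ge\delta|z|}(z_t-\delta|z|)\,\pi_t(\hat z)_i\,e_t\qquad(i=1,\dots,n),$$
with $W^i(0):=0$. The coefficient of $e_t$ vanishes where $z_t=\delta|z|$, so $W^i$ is continuous. By disjointness of the supports it is a term. Moreover $\|z-\sum_iW^i(z)\|_1\le n\delta|z|$. Since $v(B)$ is bounded and $T'\times\mathfrak X$ is finite, the terms $W^i\circ v$ form a rule for $(\mathfrak X,\varepsilon)$ if $\delta$ is small. q.e.d.

The number $n$ cannot be lowered. Minimize $\sum x_j$ subject to $-x_j\le0$, and test at $-e_1,\dots,-e_n$. For $\varepsilon<1$ all $n$ multipliers must be positive.

## 4. The exact case

We now assume that $T$ is finite and $\varepsilon=0$. The proof of theorem 1 discards small multipliers in order to make room for rearranging the large ones. This is no longer possible.

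*Example.* Let $a_1,a_2,a_3$ span $\mathbb R^2$ and have sum zero. Put $C=\mathbb R^2$, $P=\mathbb R^3_+$, $\varphi(t,x)=\langle a_t,x\rangle-1$ and $\Phi_t(x)=-\langle a_t,x\rangle$. Let $S\subset\operatorname{int}\operatorname{conv}\mathfrak X$. On the boundary of the triangle $B$, condition (2) with $\varepsilon=0$ forces $v(y^*)=y^*$. Suppose that two terms suffice. On each open side of $B$ they carry constant and different indices. By continuity at the corner $e_t$, the same term carries $t$ on both adjacent sides. So three indices are assigned to two terms injectively, which is impossible.

**Lemma 4.** *Let $v$ be a mapping from a finite simplicial complex of dimension at most $d$ into $V_n(T)$ which is affine on each simplex. Then $v$ is a sum of $n+d$ terms.*

*Proof.* We identify a simplex $\rho$ with its vertex set. Its relative interior $\rho^\circ$ is described by barycentric coordinates $\lambda\in(0,\infty)^\rho$, taken up to a positive factor. Let $\sigma(\rho)$ be the union of the supports of the vectors $v(a)$, $a\in\rho$. This is the support of $v$ on $\rho^\circ$, so $|\sigma(\rho)|\le n$.

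Call a nonempty proper subset $\rho'\subset\rho$ a *cut* of $\lambda$ if $\lambda_a\ge2\lambda_b$ for all $a\in\rho'$, $b\in\rho\setminus\rho'$. Any two cuts of $\lambda$ are nested. We regard probability vectors as sequences ending in zeros, and denote the right shift by $R$.

For every simplex $\rho$ and every $\sigma\subset\sigma(\rho)$ we construct a continuous mapping
$$\pi^{\rho,\sigma}:\rho^\circ\to H(\sigma,|\sigma|+|\rho|-1)$$
such that, whenever $\rho'$ is a cut of $\lambda$ and $\sigma':=\sigma\cap\sigma(\rho')$,

$$\pi_t^{\rho,\sigma}(\lambda)=\begin{cases}\pi_t^{\rho',\sigma'}(\lambda|_{\rho'}),&t\in\sigma',\\[2pt] R^{|\sigma'|+|\rho'|}\,\pi_t^{\rho\setminus\rho',\,\sigma\setminus\sigma'}(\lambda|_{\rho\setminus\rho'}),&t\in\sigma\setminus\sigma'.\end{cases}\tag{3}$$

Note that $\sigma\setminus\sigma'\subset\sigma(\rho\setminus\rho')$. For $|\rho|=1$ choose any point of $H(\sigma,|\sigma|)$. Let $|\rho|>1$, and let the construction be complete for smaller simplices. The first line of (3) uses only positions below $|\sigma'|+|\rho'|$. The second uses only positions above this number and at most $|\sigma|+|\rho|-1$. So (3) defines a point of the required space.

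Two cuts $\rho'\subsetneq\rho''$ give the same point. To see this, put
$$\rho_1:=\rho',\qquad\rho_2:=\rho''\setminus\rho',\qquad\rho_3:=\rho\setminus\rho'',$$
$$\sigma_1:=\sigma\cap\sigma(\rho_1),\qquad\sigma_2:=(\sigma\setminus\sigma_1)\cap\sigma(\rho_2),\qquad\sigma_3:=\sigma\setminus(\sigma_1\cup\sigma_2).$$
By the induction hypothesis, either cut yields the three families $\pi^{\rho_j,\sigma_j}(\lambda|_{\rho_j})$, shifted by $\sum_{i<j}(|\sigma_i|+|\rho_i|)$.

Thus (3) defines a continuous mapping on the set of all $\lambda$ which have a cut. The coordinates $\log\lambda_a$, modulo constants, identify $\rho^\circ$ with $\mathbb R^{|\rho|-1}$. There this set is a finite union of closed convex polyhedra, hence a subcomplex of a locally finite triangulation. Lemma 3 gives the extension to $\rho^\circ$.

For $y\in\rho^\circ$ now put
$$w^i(y):=\sum_{t\in\sigma(\rho)}v_t(y)\,\pi_t^{\rho,\sigma(\rho)}(y)_i\,e_t\qquad(i=1,\dots,n+d).$$
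These vectors lie in $V_1(T)$ and have sum $v(y)$. To check continuity, let $y$ tend within $\rho^\circ$ to a relative interior point $y'$ of a proper face $\rho'$. Eventually $\rho'$ is a cut of $y$. For $t\in\sigma(\rho')$ the first line of (3) gives $w_t^i(y)\to w_t^i(y')$. For all other $t$ we have $v_t(y)\to0$. q.e.d.

**Theorem 2.** *Let $T$ be finite and $r:=\min\{n,\dim Y\}$. Then for every test set problem (1) has an exact rule with $n+r-1$ terms.*

*Proof.* Take $v$ from lemma 2. The probability vectors in $V_n(T)$ form a complex of dimension at most $n-1$. By lemma 4 and positively homogeneous extension, the identity of $V_n(T)$ is a sum of $2n-1$ terms. Composing with $v$ we obtain a rule with $2n-1$ terms.

If $m:=\dim Y$ is finite, then $B$ lies in a polytope in $Y^*$ of dimension at most $m-1$. This polytope has a triangulation on whose simplices $v$ is affine. Lemma 4 gives $n+m-1$ terms. q.e.d.

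## 5. A twisted triangulation

In this section we assume:

- $p$ is an odd prime, and $\mathbb Z_p:=\mathbb Z/p\mathbb Z$;
- $\Delta$ is the simplex of probability vectors in $\mathbb R^{p+2}$;
- $K$ is the infinite lens space $K(\mathbb Z_p,1)$, and $\omega$ generates $H^{p-1}(K;\mathbb Z_p)$.

We shall triangulate $\Delta$ in such a way that the barycentric coordinates cannot be split into $2p-2$ terms. We use the following facts from [5].

(a) Homotopy classes of mappings from a finite complex into $K$ correspond, by pull-back of the universal covering, to principal $\mathbb Z_p$-coverings of the complex.

(b) $H_p(K;\mathbb Z)=\mathbb Z_p$. If $\theta$ generates $H^1(K;\mathbb Z_p)$, then $\theta\smile\omega$ is nonzero on the generators of this group.

(c) The suspension $\Sigma K$ is homotopy equivalent to a wedge $X_1\vee\dots\vee X_{p-1}$ of CW complexes, where the reduced integral homology of $X_i$ vanishes in all degrees not congruent to $2i$ modulo $2p-2$ ([9], [5, Prop. 4I.3]).

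**Lemma 5.** *There are a relatively open set $U\subset\Delta$, a compact set $\Gamma\subset U$ and a continuous $g:U\to K$ such that $g^*\omega$ is nonzero on every subspace of $U$ which contains $\Gamma$.*

*Proof.* Let $i=(p+1)/2$ in (c). The space $X_i$ is simply connected, being a homotopy retract of $\Sigma K$. Its reduced homology vanishes below degree $p+1$, and it carries all of $H_{p+1}(\Sigma K)=\mathbb Z_p$. By the Hurewicz theorem some mapping $f:\mathbb S^{p+1}\to\Sigma K$ sends the fundamental class to a generator.

Cover the unreduced suspension $\Sigma K$ by the complements of its two poles. Their intersection is $K\times(-1,1)$. Let $U$ be its preimage under $f$, and let $g:U\to K$ be the first component of $f$. By naturality of the Mayer–Vietoris sequence, the boundary of the fundamental class is a class in $H_p(U)$ which $g$ maps to a generator of $H_p(K)$. Let $\Gamma$ be the support of a cycle representing it. By (b), $g^*\theta\smile g^*\omega$ is nonzero on this cycle. So $g^*\omega$ is nonzero on every subspace containing $\Gamma$.

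Since $H_p(U)\ne0$, we have $U\ne\mathbb S^{p+1}$. Hence $U$ is homeomorphic to an open subset of the relative interior of $\Delta$. q.e.d.

Given a triangulation of $\Delta$ with vertex set $T$, let $\beta(y)\in V_{p+2}(T)$ be the vector of barycentric coordinates of $y\in\Delta$. The triangulation is *regular* if there are a function $h:\Delta\to\mathbb R$ and, for each maximal simplex $\sigma$, a vector $x_\sigma\in\mathbb R^{p+2}$ with

$$h(y)\le\langle y,x_\sigma\rangle\quad\forall y\in\Delta,\qquad\text{with equality iff }y\in\sigma.\tag{4}$$

The trivial triangulation is regular, and a stellar subdivision with new vertex $a$ preserves regularity. Indeed, replace $h$ by $h+\eta\beta_a$. For a maximal simplex $\sigma'\subset\sigma$ of the subdivision use $x_\sigma+\eta\ell$, where $\langle\cdot,\ell\rangle=\beta_a$ on $\sigma'$. It suffices to check (4) at the vertices. Outside $\sigma$ the inequality stays strict for small $\eta>0$. If $\sigma'\ne\sigma$, the one vertex $t$ of $\sigma$ outside $\sigma'$ has $\langle t,\ell\rangle>0=\beta_a(t)$. A barycentric subdivision is a sequence of stellar ones, so it preserves regularity too.

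**Lemma 6.** *There are a regular triangulation of $\Delta$, a subcomplex $M$ of dimension $p-1$, and a principal $\mathbb Z_p$-covering $\tilde M\to M$ with the following properties:*

*(i) there is no equivariant continuous mapping from $\tilde M$ to a sphere $\mathbb S^{p-2}$ with a free orthogonal $\mathbb Z_p$-action;*

*(ii) there is an equivariant labelling of the vertices of $\tilde M$ by elements of $\mathbb Z_p$ in which adjacent vertices have different labels.*

*Proof.* Take $U,\Gamma,g$ from lemma 5. Subdivide $\Delta$ barycentrically until the union $M'$ of all closed simplices meeting $\Gamma$ lies in $U$. Let $M$ be the $(p-1)$-skeleton of $M'$, and let $\tilde M$ be the covering induced by $g$. Restriction from $M'$ to $M$ is injective on $H^{p-1}$, so $g^*\omega\ne0$ on $M$.

If a mapping as in (i) existed, then by (a) $g|_M$ would factor, up to homotopy, through the manifold $\mathbb S^{p-2}/\mathbb Z_p$. This manifold has no cohomology in degree $p-1$. So (i) holds, and further subdivisions do not affect it.

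For (ii) we adapt the colouring procedure of [10]. Call the present simplices of $M$ *cells*, and subdivide $\Delta$ barycentrically once more. Label the points over the $0$-cells equivariantly. We treat the other cells in order of increasing dimension, by stellar subdivisions of the whole triangulation at edges which run through the interior of the current cell. When a cell of dimension $j$ is reached, it is therefore still the cone from its barycentre $z_0$ over its subdivided boundary. Identify it with one of its lifts. Its boundary is then labelled as in (ii).

Give $z_0$ the label $0$. For $i=0,\dots,j-1$ in turn, subdivide every edge of the cell which joins an interior vertex with label $i$ to a boundary vertex with label $i$, and give the new vertex the label $i+1$. The labels $0,\dots,j$ are distinct, since $j\le p-1$.

To check the result, let $\rho$ be a maximal simplex of the boundary. Its $j$ vertices have distinct labels. Let $s\le j$ be the first of $0,1,2,\dots$ which is not among them, and for $i<s$ let $a_i$ be the vertex of $\rho$ with label $i$. By induction, before step $i\le s$ the interior vertices in the cone over $\rho$ are $z_0,\dots,z_i$, with labels $0,\dots,i$, and $z_i$ spans a simplex with $\rho$. For $i<s$, step $i$ destroys the edge $z_ia_i$ and creates $z_{i+1}$. From step $s$ on nothing happens in this cone. So the only pairs with equal labels in the cone are the pairs $z_i,a_i$ $(i<s)$, and these are not adjacent. Every edge of the cell lies in such a cone.

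Finally transfer the labels equivariantly to the other lifts of the cell. When all cells have been treated, (ii) holds, and the triangulation is still regular. q.e.d.

**Lemma 7.** *For the triangulation of lemma 6, $\beta$ is not a sum of $2p-2$ or fewer terms on $\Delta$.*

*Proof.* Suppose, after adding zero terms, that $\beta=w^1+\dots+w^{2p-2}$. Put
$$q:=(w^1+\dots+w^{p-1})-(w^p+\dots+w^{2p-2}).$$
Then $|q_t|\le\beta_t$ for all $t$. At a relative interior point $y$ of a $(p-1)$-simplex of $M$ there are $p$ positive coordinates $\beta_t(y)$, and each half of the terms misses one of them. Hence

$$q_s(y)=\beta_s(y)>0,\qquad q_t(y)=-\beta_t(y)<0\qquad\text{for some }s,t.\tag{5}$$

We first change $q$ into a continuous $q':M\to\mathbb R^T$ which has no zero on the $(p-2)$-skeleton and satisfies

$$|q_t'-q_t|\le\tfrac12\beta_t\qquad\forall t\in T.\tag{6}$$

Treat the simplices $\sigma$ of this skeleton in order of increasing dimension. On $\sigma$ the current mapping $\bar q$ has values in $\mathbb R^\sigma$, the coordinate space of the vertices of $\sigma$. Its zeros in $\sigma$ form a compact subset of the relative interior. Choose a continuous $\chi:M\to[0,1]$ which equals $1$ near these zeros and has compact support in the open set where $\beta_t>0$ for all vertices $t$ of $\sigma$.

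Since $\dim\sigma<\dim\mathbb R^\sigma$, there are arbitrarily small continuous $\zeta:M\to\mathbb R^\sigma$ such that $\bar q+\zeta$ has no zero on $\sigma$. Indeed, approximate $\bar q|_\sigma$ by a piecewise linear mapping, translate its image off the origin, and extend the difference by Tietze's theorem. For small $\zeta$ the mapping $\bar q+\chi\zeta$ has no zero on $\sigma$, because $\bar q$ is bounded away from zero on $\sigma\cap\{\chi<1\}$. The simplices treated earlier are not affected. The change in coordinate $t$ is bounded by an arbitrarily small multiple of $\beta_t$. After finitely many steps we obtain $q'$.

Let $\tilde y\in\tilde M$ lie over $y$. Choose a simplex containing $\tilde y$, and define
$$f(\tilde y):=\sum_{\tilde t}q_t'(y)\,e_{\operatorname{label}(\tilde t)}\in\mathbb R^{\mathbb Z_p},$$
where $\tilde t$ runs through its vertices and $t$ is the vertex below $\tilde t$. Since $q_t'$ vanishes where $\beta_t$ does, $f$ is well defined and continuous. It is equivariant for the cyclic shift of coordinates. By (ii), no label occurs twice in the sum.

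The vector $f(\tilde y)$ is never constant. Over the $(p-2)$-skeleton it is nonzero and has a zero coordinate. Elsewhere it has coordinates of both signs, by (5) and (6). Subtracting the mean and normalizing, we map $\tilde M$ equivariantly to the unit sphere of the hyperplane of vectors with sum zero. This sphere has dimension $p-2$, and the shift acts freely on it since $p$ is prime. This contradicts (i). q.e.d.

## 6. The lower bound

We now specialize (1) to the linear case:

- $C=\mathbb R^n$, $Y=\mathbb R^m$, $P=\mathbb R^m_+$, $e=(1,\dots,1)$;
- $T$ is finite, $\Phi$ is linear, and all $\varphi(t,\cdot)$ are affine.

**Theorem 3.** *Let $p$ be an odd prime, $n\ge p+2$ and $m\ge\min\{n,p+3\}$. Then there are a linear problem satisfying Slater's condition and a test set of $n+1$ points such that:*

*(i) for $\varepsilon=0$ exactly one mapping $v:B\to\mathbb R^T_+$ satisfies (2); it is continuous, piecewise linear, and has values in $V_n(T)$;*

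*(ii) every exact rule has at least $n+p-3$ terms.*

*Proof.* Let $T_0$ be the vertex set of the triangulation of lemma 6, and take $h$ and $x_\sigma$ from (4). Put $s:=n-p-2$. The variables are $(x,x')\in\mathbb R^{p+2}\times\mathbb R^s$, and the constraints are

$$h(t)-\langle t,x\rangle\le0\quad(t\in T_0),\qquad-x_j'\le0\quad(j=1,\dots,s).\tag{7}$$

They hold strictly if all variables are large. The objectives are $x_1,\dots,x_{p+2}$ and, if $s>0$, also $x_1'+\dots+x_s'$. A larger $m$ is reached by repeating an objective, which affects neither (i) nor (ii). Let $\mathfrak X$ be the vertex set of an $n$-simplex which contains all points $(x_\sigma,0)$ in its interior.

(i) Every weight has the form $y^*=(\delta y,1-\delta)$ with $y\in\Delta$ and $0\le\delta\le1$. For $s=0$ read $y^*=y$ and $\delta=1$. Put

$$v(y^*):=(\delta\beta(y),\,1-\delta,\dots,1-\delta).\tag{8}$$

Since $\sum\beta_t(y)t=y$ and $\sum\beta_t(y)h(t)=h(y)$, the Lagrangian with these multipliers is the constant $\delta h(y)$. Let $\sigma$ be a maximal simplex containing $y$. By (4) the point $(x_\sigma,0)$ is feasible, and its weighted objective is $\delta h(y)$. So $\mu(y^*)=\delta h(y)$, and (8) satisfies (2) with $\varepsilon=0$.

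Now take any multiplier vector which satisfies this inequality at $y^*$. Its Lagrangian is affine, at least $\mu(y^*)$ on $\operatorname{conv}\mathfrak X$, and at most $\mu(y^*)$ at the interior point $(x_\sigma,0)$. Hence it is constant, and only constraints active at $(x_\sigma,0)$ have positive multipliers. By (4) these are the constraints belonging to the vertices of $\sigma$ and the $s$ sign constraints. Their gradients are linearly independent, so the vector equals (8).

(ii) Let (8) be a sum of $k$ terms. If $s=0$, lemma 7 gives $k\ge2p-1=n+p-3$.

Let $s>0$. At the weight $(0,\dots,0,1)$ each sign constraint is carried by some term. Choose one term for each. These $s$ terms keep their indices near that weight, hence at all $(\delta y,1-\delta)$, $y\in\Delta$, for some fixed $\delta>0$. Restrict the other $k-s$ terms to these weights, project them to $\mathbb R^{T_0}$, and divide by $\delta$. We obtain $k-s$ terms on $\Delta$ with sum $\beta$. By lemma 7, $k\ge s+2p-1=n+p-3$. q.e.d.

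Let $\kappa(n,m)$ be the least $k$ such that every problem (1) with $n$ variables, $\dim Y=m$ and finite $T$ has an exact rule with $k$ terms for every test set.

**Corollary.** *With $r:=\min\{m,n\}$ and an absolute constant $c$,*
$$n+r-c\,r^{0.525}\le\kappa(n,m)\le n+r-1.$$
*If $m\ge n$ and $n-2$ is an odd prime, then $2n-5\le\kappa(n,m)\le2n-1$.*

*Proof.* The upper bounds are theorem 2. For large $x$ the interval $[x-x^{0.525},x]$ contains a prime [3]. Apply theorem 3 with such a prime for $x=r-3$. Bounded $r$ is covered by $\kappa(n,m)\ge n$. For the last assertion take $p=n-2$. q.e.d.

*Remark 1.* The problems (7) satisfy the hypotheses of [6, Thm. 3], and a Lagrangian inequality valid on $\mathbb R^n$ is valid on $\mathfrak X$. So the lower bound applies to that theorem as well. It also limits theorem 1. For these problems, no sequence of rules with $k<n+p-3$ terms and $\varepsilon\to0$ has equicontinuous terms. Indeed, a Slater point in $\operatorname{conv}\mathfrak X$ bounds the multipliers, so the Arzelà–Ascoli theorem would give an exact rule with $k$ terms.

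*Remark 2.* Theorem 2 fails for compact infinite $T$, even under Slater's condition and even if the indices are only required to be continuous where their multipliers are positive. Take $C=\mathbb R^2$, $P=\mathbb R^2_+$, $\Phi(x)=x$, $T=\{0,1,\frac12,\frac13,\dots\}$ and
$$\varphi(t,x)=-t^2-tx_1-(1-t)x_2,$$
with $[-2,2]^2\subset\operatorname{conv}\mathfrak X$. As in the proof of theorem 3(i), the exact multiplier vector for the weight $(y,1-y)$ is unique. It is $e_0$ for $y=0$, and it does not involve the index $0$ for $y>0$. But a term which is positive at $y=0$ keeps the index $0$ on an interval, since $T$ is totally disconnected. So no finite number of terms suffices, whereas by theorem 1 two terms suffice for every $\varepsilon>0$.

The exact value of $\kappa(n,m)$ is not determined here.
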